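# HETEROGENEOUS QUANTILE EFFECTS WITHOUT COMPLETE CASES: IDENTIFICATION AND ONE-SHOT MINIMAX RATES FOR FEDERATED QUANTILE REGRESSION WITH BOUNDED FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Federated Quantile Regression (FQR) with heterogeneous structured data, each agent records the response with its own subset of features, and possibly no agent records them all. We show that the quantile-dependent effects of the full model can still be learned. We assume that the model is linear at every quantile level, and that the features are bounded, with a known law that has a positive continuous density relative to a product measure. First, a piecewise analytic, strictly noncrossing coefficient process is determined by the bivariate laws of the response with each single feature. Second, we find the optimal rate for $s$-smooth processes, $s>1$, with slopes bounded away from zero and conditional densities bounded above and below on their supports. For smoothly dependent features that are discrete or have smooth positive densities, a one-shot estimator has uniform error $(\log n/n)^{s/(2s+2\kappa-1)}$ if $\kappa\ge1$, and $n^{-1/2}$ if $\kappa=0$. Here $\kappa$ is the least number such that every feature is seen by an agent missing at most $\kappa$ continuous features. This rate is minimax when all agents miss equally many continuous features. For independent uniform and binary features, it is minimax for every pattern that covers the features. The number of bits sent is of optimal order. When slopes cross zero transversally at positive levels, we obtain the rate $n^{-1/2+O(1/s)}$ for large $s$.

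## 1 INTRODUCTION

Quantile Regression (QR) is used because a feature may act differently on the lower and upper parts of the response distribution (Koenker, 2005). In federated applications, different agents often measure different features. For least squares this causes little trouble once the feature covariance is known, because the normal equations involve the response with only one feature at a time (Cheng et al., 2023). The QR score has no such decomposition: the sign of a residual depends on all the features at once.

Anonymous (n.d.) introduced FQR in this setting and proposed a one-shot weighted combination of local QR fits under Gaussian features. Two obstacles separate that approach from heterogeneous effects. First, a model that is linear at two levels on a nondegenerate Gaussian design has the same slopes at both, since otherwise its quantiles cross. Second, on bounded designs, where slopes can vary, a local fit is not the linear projection of the full fit. For example, let $Y=U+X_1+X_2$ with independent uniform variables on $[0,1]$. The $1/8$-quantile of $Y$ given $X_1$ is $X_1+1/2$, whereas projecting the full conditional quantile gives $X_1+5/8$.

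An unobserved feature mixes different quantile levels, and it does so through its own unknown coefficient function. It is therefore unclear whether the agents' data determine the full model at all. This paper studies that question, together with the accuracy and communication that are possible when they do.

### 1.1 Main Contribution

We consider a model that is linear at all levels. The features are bounded and may be dependent, and their law is known and satisfies the positivity condition in Assumption 4.1. For estimation, a public unlabeled sample can replace the known law. The numbers of features and agents are fixed.

1. **Identification.** One feature per agent identifies any piecewise analytic, strictly noncrossing process (Theorem 4.5). Slopes may vanish or change sign. The theorem includes location-scale models with normal, exponential, Student and Cauchy noise.
2. **Minimax rate and communication.** For Hölder processes with slopes bounded away from zero, and features that are regular at the edges of their range, we construct a one-shot estimator whose rate depends on the missing pattern through one integer $\kappa$ (Theorem 4.7). The rate is root-$n$ for discrete features, even if each agent sees only one. A lower bound matches it, including the logarithm, for balanced patterns and for independent uniform and binary features (Theorem 4.8).
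3. **Sign changes.** A simpler version of the estimator attains $n^{-1/2}$ in spline models with arbitrary signs. It attains $n^{-1/2+O(1/s)}$ for sufficiently smooth processes whose slopes start away from zero and cross it transversally (Theorem 4.9).

All the rates concern bounded responses with conditional densities bounded above and below on their supports.

### 1.2 Related Work

**Heterogeneous structured data.** Our setting, and the plan of local fitting followed by minimum-distance aggregation, come from Cheng et al. (2023) and Anonymous (n.d.). Risebrow & Berrett (2026) give minimax theory for linear regression with missing covariates and unlabeled data. Ray Choudhury et al. (2026) and Kou et al. (2026) treat logistic regression and halfspaces under random erasures. Their methods use estimating functions that factor over coordinates or involve the label linearly, which the QR score does not. For the absolute loss without a model, Bullins et al. (2016) show that observing few attributes per example leaves an error that no sample size removes. Fankhauser & Peled (2026) characterize identified sets under unrestricted missingness.

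**QR with imperfect data.** Wei & Carroll (2009) use linearity at all levels to integrate out a mismeasured covariate, and we borrow this modelling idea. The imputation method of Wei et al. (2012) starts from complete cases. Blundell et al. (2022) study a quantile model with Berkson errors. Hausman et al. (2021) use monotonicity of the linear process to obtain identification under independent additive error in the response. In our problem the omitted term depends on the latent quantile level through unknown functions. We know of no earlier identification theorem or minimax rate for heterogeneous quantile effects without complete cases.

**Inverse problems.** Our exponent equals that of univariate quantile deconvolution with a known error of order $\kappa$ (Dattner et al., 2016). Thus the unknown, level-dependent mixing costs nothing in the exponent. Inversion from the edge of the support is familiar in uniform deconvolution (Groeneboom & Jongbloed, 2003), and proceeding upward in the level is familiar in censored QR (Peng & Huang, 2008). We also use exponentially weighted norms (Bielecki, 1956), minimum-distance estimation over a net (Yatracos, 1985), and the classical Prouhet–Thue–Morse signs. The main new step is a global stability inequality for the nonlinear system that couples the agents.

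## 2 PRELIMINARIES

**Quantile Regression.** Let $\mathcal X=\{1\}\times[0,1]^d$, where coordinate $0$ is the intercept, and let $X\sim P$ on $\mathcal X$. A process $\beta:(0,1)\to\mathbb R^{d+1}$ is *noncrossing* if $x^\top\beta(\cdot)$ is increasing for every $x\in\mathcal X$. We assume $Q_\tau(Y\mid x)=x^\top\beta^\star(\tau)$ for all $\tau$, with $\beta^\star$ noncrossing. Equivalently,
$$Y=X^\top\beta^\star(U),\qquad U\sim\mathrm{Unif}(0,1)\text{ independent of }X. \tag{1}$$

**Heterogeneous Structured Data.** Agent $m\in\{1,\dots,M\}$ observes the features in $S_m\subseteq\{1,\dots,d\}$. For $v\in\mathbb R^{d+1}$, let $v_{m+}$ collect the coordinates in $\{0\}\cup S_m$, and let $v_{m-}$ collect the rest. Agent $m$ holds $n$ i.i.d. copies of $(X_{m+},Y)$, independent of the other agents' data. We write $|\cdot|$ for the Euclidean norm, $\|f\|_I=\sup_I|f|$, and $\|f\|_\infty$ for the supremum over the whole domain.

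**Edge orders.** Each feature has an integer order $a_j\ge0$, defined in Assumption 4.3. It is $0$ for a feature with finitely many values and $1$ for a feature with a smooth positive density. Set
$$\kappa_m=\sum_{j\notin S_m}a_j,\qquad \kappa=\max_{1\le j\le d}\ \min_{m:\,j\in S_m}\kappa_m. \tag{2}$$
For each $j$ choose an agent attaining the minimum, and let $\mathcal M$ be the set of chosen agents.

## 3 METHODOLOGY

Define the local score function and its empirical version by
$$G_m^\beta(\theta)=\mathbb E_\beta\big[X_{m+}1\{Y\le\theta^\top X_{m+}\}\big],\qquad \widehat G_m(\theta)=\frac1n\sum_{i=1}^nX_{i,m+}1\{Y_{i,m}\le\theta^\top X_{i,m+}\}.$$
For any candidate $\beta$, the function $G_m^\beta$ can be computed from $P$. Local QR solves $G_m(\theta)=\tau\,\mathbb EX_{m+}$. We instead match the whole function, together with its $\kappa_m$-th derivative in the intercept.

Given a smoothness $s>1$, fix a $C^\infty$ kernel $K$ supported in some interval $[1,A_K]$, with
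$$\int K=1,\qquad\int t^iK(t)\,dt=0\quad(1\le i<s),\qquad\int|K|\le2. \tag{3}$$
Appendix A.2 constructs one. For a bandwidth $h>0$ and the intercept direction $e_0$, put
$$\mathcal D_mG(\theta)=h^{-\kappa_m}\int K^{(\kappa_m)}(t)\,G(\theta-hte_0)\,dt,\qquad\|G\|_m=\|G\|_\infty+\|\mathcal D_mG\|_\infty.$$

**Algorithm 1 (One-shot estimation of the quantile process).** The inputs are $h$ and a finite set $\mathcal N$ of candidate processes.

- **Step 1: Local estimation.** Each agent $m\in\mathcal M$ sends the index of $\tilde\beta_m\in\arg\min_{b\in\mathcal N}\|\widehat G_m-G_m^b\|_m$.
- **Step 2: Aggregation.** The server computes $\widehat\beta\in\arg\min_{b\in\mathcal N}\max_{m\in\mathcal M}\|G_m^b-G_m^{\tilde\beta_m}\|_m$.
- **Step 3: Model distribution.** The server returns the index of $\widehat\beta$ to all agents.

**Remark 3.1.** *To see why the derivative helps, suppose the slopes are positive. Integration by parts moves the $\kappa_m$ derivatives onto the law of the unobserved features, and this creates mass on the face $x_{m-}=0$. On that face the agent has a QR problem with nothing missing. Every other value of $x_{m-}$ involves only lower quantile levels. The system is therefore triangular in $\tau$.*

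## 4 THEORETICAL PROPERTIES

**Assumption 4.1 (Features).** *$P(dx)=p(x)\,\nu_1(dx_1)\cdots\nu_d(dx_d)$, where $p$ is continuous and positive on $\mathcal X$, and each $\nu_j$ is a probability measure on $[0,1]$ whose support contains $0$ and $1$.*

**Assumption 4.2 (Coverage).** *Every feature belongs to some $S_m$.*

**Assumption 4.3 (Edge orders).** *The function $p$ is $C^\infty$ on $\mathcal X$. For each $j$, the $a_j$-th distributional derivative of $\nu_j$ on $\mathbb R$ is a finite signed measure with atoms at $0$ and $1$.*

Besides the examples in Section 2, the $\mathrm{Beta}(a,a)$ law with integer $a\ge1$ has order $a$. Identification does not need Assumption 4.3.

**Definition 4.4 (Regular process).** *A continuous noncrossing $\beta$ is regular if, for each $u_0\in[0,1)$ and small $v>0$, $\beta(u_0+v)$ is a convergent Puiseux series $\sum_{i\ge i_0}c_iv^{i/l}$ whose first nonconstant term $\sigma v^\alpha$ satisfies $\alpha\,x^\top\sigma>0$ on $\mathcal X$. At $u_0=0$ we also allow the form $\beta(v)=\mu+\sigma\Phi^{-1}(v)$, with $x^\top\sigma>0$ on $\mathcal X$ and $\Phi$ the standard normal distribution function.*

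This covers continuous piecewise analytic processes with unknown knots whose one-sided derivatives satisfy $x^\top\beta'>0$. Negative $\alpha$ at $u_0=0$ gives a heavy lower tail. No growth condition is placed on the upper tail.

**Theorem 4.5 (Identification).** *Under Assumption 4.1, two regular processes that give the same law of $(X_j,Y)$ for every $j=1,\dots,d$ are equal.*

Monotonicity in the level matters here, because general random coefficient models are not identified in this way. If $X_1,X_2$ are independent and uniform on $[-1,1]$ and $\varepsilon$ is an independent symmetric sign, the responses $\varepsilon(X_1+X_2)$ and $\varepsilon(X_1-X_2)$ give the same bivariate laws.

### 4.1 Minimax Optimal One-Shot Estimation

For $s>1$ and $L,R\ge1$, let $\mathcal B^s$ be the set of processes on $[0,1]$ with
$$\|\beta\|_{C^1}\le L,\qquad\|\beta\|_{C^s}\le R,\qquad x^\top\beta'(u)\ge1/L\quad\text{for all }x\in\mathcal X,\ u\in[0,1].$$
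Here $C^s$ is the Hölder space with $\lceil s\rceil-1$ derivatives. The *sign-stable* subclass $\mathcal B^s_{\rm st}$ also requires $|\beta_j(u)|\ge1/L$ for all $u$ and all $j\ge1$.

Positive constants $c,C$ depend only on $(d,P,L)$. Constants $A$ may also depend on $(s,R,M)$. All may change from line to line. Define
$$\Delta(\beta,\bar\beta)=\max_{m\in\mathcal M}\|G_m^\beta-G_m^{\bar\beta}\|_\infty,\qquad\Delta_h(\beta,\bar\beta)=\max_{m\in\mathcal M}\|G_m^\beta-G_m^{\bar\beta}\|_m,$$
$$r_n=n^{-1/2}\ \text{ if }\kappa=0,\qquad r_n=(\log n/n)^{s/(2s+2\kappa-1)}\ \text{ if }\kappa\ge1.$$

**Lemma 4.6 (Global stability).** *Under Assumptions 4.1–4.3, all $\beta\in\mathcal B^s_{\rm st}$, $\bar\beta\in\mathcal B^s$ and $h>0$ satisfy*
$$\|\bar\beta-\beta\|_\infty\le A\{\Delta_h(\beta,\bar\beta)+h^s\}.$$

**Theorem 4.7 (Upper bound).** *Under Assumptions 4.1–4.3, run Algorithm 1 with $h=r_n^{1/s}$ and a minimal $r_n$-net $\mathcal N\subset\mathcal B^s_{\rm st}$ in the uniform norm. For $n\ge2$,*
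$$\sup_{\beta^\star\in\mathcal B^s_{\rm st}}\mathbb E\|\widehat\beta-\beta^\star\|_\infty\le Ar_n,$$
*and each agent sends at most $Ar_n^{-1/s}$ bits. The same holds if the functions $G_m^b$ are computed from the empirical law of $n$ public unlabeled draws from $P$.*

**Theorem 4.8 (Lower bounds).** *Let Assumptions 4.1–4.3 hold, let $L,R$ exceed a constant depending on $(d,s)$, and let $n$ be large.*

*(a) Suppose that either (i) $\kappa_m\ge\kappa$ for all $m$, or (ii) the features are independent and each is uniform or Bernoulli. Then*
$$\inf_{\widehat\beta}\ \sup_{\beta^\star\in\mathcal B^s_{\rm st}}\mathbb E\|\widehat\beta-\beta^\star\|_\infty\ge r_n/A,$$
*where the infimum is over all estimators that know $P$ and pool the raw data of all agents.*

*(b) In any protocol with worst-case risk $O(r_n)$ on $\mathcal B^s_{\rm st}$, the server must receive $\Omega(r_n^{-1/s})$ bits.*

Condition (i) holds whenever all $\kappa_m$ are equal, and whenever $\kappa=0$. For example, take $d\ge2$ features with a smooth positive joint density, and give each agent one feature. The minimax rate is then $(\log n/n)^{s/(2s+2d-3)}$. If the features are discrete instead, it is $n^{-1/2}$.

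### 4.2 Effects That Change Sign

For $s>2$, let $\mathcal B^s_{\rm cr}$ consist of those $\beta\in\mathcal B^s$ with $|\beta''|\le L$ and, for all $j\ge1$,
$$|\beta_j(0)|\ge1/L,\qquad|\beta_j|+|\beta_j'|\ge1/L.$$
Let $\mathcal B_{\rm sp}$ consist of the continuous splines of a fixed degree, with fixed knots, that satisfy $\|\beta\|_\infty\le L$ and $x^\top\beta'\ge1/L$ off the knots.

**Theorem 4.9 (Sign changes).** *Let Assumptions 4.1 and 4.2 hold. Run Algorithm 1 with $\|\cdot\|_\infty$ in place of $\|\cdot\|_m$, and with a minimal $n^{-1/2}$-net of the class considered.*

*(a) Uniformly on $\mathcal B_{\rm sp}$, $\mathbb E\|\widehat\beta-\beta^\star\|_\infty=O(n^{-1/2})$.*

*(b) Under Assumption 4.3, there is $C_*=C_*(d,P,L)\ge1$ such that, for every $s>2C_*$,*
$$\sup_{\beta^\star\in\mathcal B^s_{\rm cr}}\mathbb E\|\widehat\beta-\beta^\star\|_\infty\le An^{-1/2+C_*/s}.$$

*In both parts, $n$ public unlabeled draws can replace $P$.*

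## 5 CONCLUSION

Under our conditions, linearity across quantile levels lets a federation recover heterogeneous effects that no agent observes jointly. For sign-stable effects, the rate is governed by the edge orders of the missing features. One round of communication attains it, and it is optimal in the cases of Theorem 4.8.

Several questions remain open. Algorithm 1 searches a net, and we make no claim of computational efficiency. Our constants are not explicit and depend on $d$. We have not determined the exact exponent under sign changes, or rates for unbounded responses.

## REFERENCES

Anonymous. One-shot weighted ensemble estimation for federated quantile regression: Optimal statistical guarantees under heterogeneous structured data. Manuscript under review, n.d.

A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci.*, 4, 1956.

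R. Blundell, J. Horowitz, and M. Parey. Estimation of a heterogeneous demand function with Berkson errors. *Review of Economics and Statistics*, 104, 2022.

B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. *NeurIPS*, 2016.

C. Cheng, G. Cheng, and J. Duchi. Collaboratively learning linear models with structured missing data. *NeurIPS*, 2023.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 2014.

I. Dattner, M. Reiß, and M. Trabs. Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli*, 22, 2016.

M. Fankhauser and G. Peled. Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345, 2026.

P. Groeneboom and G. Jongbloed. Density estimation in the uniform deconvolution model. *Statistica Neerlandica*, 57, 2003.

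J. Hausman, H. Liu, Y. Luo, and C. Palmer. Errors in the dependent variable of quantile regression models. *Econometrica*, 89, 2021.

R. Koenker. *Quantile Regression*. Cambridge University Press, 2005.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

Y. Kou, Y. Wang, and R. Meka. Learning with erasures. arXiv:2612.39885, 2026.

D. Nolan and D. Pollard. U-processes: Rates of convergence. *Annals of Statistics*, 15, 1987.

L. Peng and Y. Huang. Survival analysis with quantile regression models. *JASA*, 103, 2008.

J. Ray Choudhury, K. Verchand, R. Samworth, and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

B. Risebrow and T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

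Y. Wei and R. Carroll. Quantile regression with measurement error. *JASA*, 104, 2009.

Y. Wei, Y. Ma, and R. Carroll. Multiple imputation in quantile regression. *Biometrika*, 99, 2012.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

## A THEORETICAL PROOFS

Throughout, $\beta,\bar\beta$ are noncrossing, $g=\bar\beta-\beta$, and $\beta^{[t]}=\beta+tg$. We write $q_x=x^\top\beta$, and $F_x$ for the conditional distribution function of $Y$. Bars denote the same objects for $\bar\beta$. The *pair laws* are the laws of $(X_j,Y)$, $j=1,\dots,d$.

The first coordinate of $G_m^\beta$ gives the distribution function of $Y-\lambda X_j$ for every $j\in S_m$ and $\lambda\in\mathbb R$. By continuity of characteristic functions, $\Delta=0$ therefore implies that the pair laws agree.

### A.1 Proof of Theorem 4.5

We begin with two observations. If $\beta$ has a finite limit at $0$, the essential infimum of $Y$ given $X_j=x_j$ is
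$$\beta_0(0)+x_j\beta_j(0)+\sum_{l\ne0,j}\min\{0,\beta_l(0)\}. \tag{4}$$
The pair laws thus determine each slope $\beta_j(0)$, and then $\beta_0(0)$. Also,
$$e^{-\rho q_x(u)}-e^{-\rho\bar q_x(u)}=\rho\int_0^1x^\top g(u)\,e^{-\rho x^\top\beta^{[t]}(u)}\,dt. \tag{5}$$
Suppose the pair laws agree and $g=0$ below $u_0$. Subtracting the common contribution of the levels below $u_0$ and using (5) shows that (6) below holds with $\gamma=g$.

**Lemma A.1.** *Let Assumption 4.1 hold. Suppose that, as $v\downarrow0$,*
$$\beta(u_0+v)=b+v^\alpha(\sigma+o(1)),\quad\bar\beta(u_0+v)=b+v^\alpha(\bar\sigma+o(1)),\quad\gamma(u_0+v)=v^k(\eta+o(1)),$$
*where $\alpha>0$, $k\ge0$, and $x^\top\sigma,x^\top\bar\sigma>0$ on $\mathcal X$. Let $\gamma$ be bounded or equal to $g$. If*
$$\mathbb E\Big[\int_{u_0}^1\!\int_0^1X^\top\gamma(u)\,e^{-\rho X^\top\beta^{[t]}(u)}\,dt\,du\ \Big|\ X_j\Big]=0\quad\text{for all }j\ge1,\ \rho>0, \tag{6}$$
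*then $\eta=0$.*

*Proof.* Let $V_\rho(x)$ be the double integral in (6) at $X=x$, multiplied by $\rho^{(k+1)/\alpha}e^{\rho x^\top b}$. For fixed $v_0>0$, the levels above $u_0+v_0$ contribute an exponentially small amount to $V_\rho$; when $\gamma=g$, this follows from (5). Substituting $u=u_0+\rho^{-1/\alpha}z$ and using dominated convergence gives, uniformly in $x$ as $\rho\to\infty$,
$$V_\rho(x)\to w(x)\,x^\top\eta,\qquad w(x)=\int_0^1\!\int_0^\infty z^ke^{-z^\alpha x^\top\{(1-t)\sigma+t\bar\sigma\}}\,dz\,dt>0.$$
The probability measure proportional to $e^{-\rho b_lx_l}\nu_l(dx_l)$ converges weakly to a measure $\nu_l^*$. This limit is $\delta_0$, $\nu_l$ or $\delta_1$ according as $b_l$ is positive, zero or negative. By (6) and continuity,
$$\int p(x)w(x)\,x^\top\eta\prod_{l\ne j}\nu_l^*(dx_l)=0\quad\text{for all }x_j\in\operatorname{supp}\nu_j. \tag{7}$$
Multiply (7) by $\eta_0/d+\eta_jx_j$, integrate against $\nu_j^*$, and sum over $j$. This gives $\int pw\,(x^\top\eta)^2\prod_l\nu_l^*(dx_l)=0$, so $x^\top\eta$ vanishes on the support of $\prod_l\nu_l^*$.

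Now take $x_j^*\in\operatorname{supp}\nu_j^*$ and a different point $x_j\in\operatorname{supp}\nu_j$. In (7) we then have $x^\top\eta=\eta_j(x_j-x_j^*)$. Hence $\eta_j=0$ for every $j\ge1$, and so $\eta_0=0$ too. □

*Proof of the theorem.* The lower tail of $Y$ is bounded, polynomial with $\mathbb P(Y\le-t)\asymp t^{1/\alpha}$, or of Gaussian type. Both processes therefore have the same type, and the same $\alpha$ in the polynomial case. Suppose $g\not\equiv0$, and let $u_0=\inf\{u:g(u)\ne0\}$.

*Case 1: $u_0>0$, or $Y$ is bounded below.* By continuity or by (4), the processes share a value $b$ at $u_0$. Uniformly in $x$,
$$\int_{u_0}^1e^{-\rho q_x(u)}du\asymp\rho^{-1/\alpha}e^{-\rho x^\top b}.$$
The expectation of the left side is the same for both processes, so their leading exponents agree. Since $g$ is a nonzero Puiseux series at $u_0$, we have $g(u_0+v)=v^k(\eta+o(1))$ with $k>0$ and $\eta\ne0$. This contradicts Lemma A.1.

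*Case 2: $u_0=0$ and the tail is polynomial.* Again $g(v)=v^k(\eta+o(1))$ with $\eta\ne0$, now for some real $k$. Take a smooth, nondecreasing, nonconstant $\varphi$ with $\varphi'$ supported in $[-2,-1]$. The pair laws determine $\mathbb E[\eta^\top X\,\varphi(Y/\rho)]$, so
$$\int_0^1\!\int_0^1\mathbb E\big[\eta^\top X\;X^\top g(v)\;\varphi'(X^\top\beta^{[t]}(v)/\rho)\big]\,dv\,dt=0.$$
Put $v=\rho^{1/\alpha}z$. For large $\rho$, the integrand vanishes unless $z$ lies in a fixed compact subset of $(0,\infty)$. After division by $\rho^{(k+1)/\alpha}$, the left side converges to
$$\int_0^1\!\int_0^\infty\mathbb E\big[(\eta^\top X)^2z^k\,\varphi'\big(z^\alpha X^\top\{(1-t)\sigma+t\bar\sigma\}\big)\big]\,dz\,dt>0,$$
a contradiction.

*Case 3: $u_0=0$ and the tail is Gaussian.* Uniformly in $x$,
$$\mathbb E[e^{-\rho Y}\mid X=x]=(1+o(1))\exp\{\rho^2(x^\top\sigma)^2/2-\rho x^\top\mu\}.$$
Hence $\rho^{-2}\log\mathbb E[e^{-\rho Y}\mid X_j=x_j]$ tends to half the square of the maximum of $x^\top\sigma$ over the other coordinates. As in (4), this determines $\sigma$.

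Now tilt the law of $X$ given $X_j=x_j$ by $\exp\{\rho^2(x^\top\sigma)^2/2\}$. The pair laws determine the tilted mean of $e^{-\rho X^\top\mu}$ up to a factor $1+o(1)$. Under the tilt, a coordinate $l\neq j$ with $\sigma_l\ne0$ leaves a fixed neighbourhood of its maximizing endpoint with probability exponentially small in $\rho^2$. The coordinates with $\sigma_l=0$ keep a conditional law comparable to $\prod\nu_l$. So $\rho^{-1}$ times the logarithm of that mean tends to $-\min x^\top\mu$, where the minimum is over the maximizers of $x^\top\sigma$ given $x_j$. This limit is affine in $x_j$ with slope $-\mu_j$. It determines every slope, and then $\mu_0$. Thus $g=0$ near $0$, a contradiction. □

### A.2 Proof of Lemma 4.6

**The kernel.** Take a smooth probability density $K_0$ supported in $[1,2]$, with moments $\mu_i$. For $1\le i<s$, take smooth $K_i$ supported in $[1,2]$ with $\int t^lK_i=1\{l=i\}$ for $0\le l<s$. Then $K(t)=K_0(t)-\sum_i\mu_iT^{-i-1}K_i(t/T)$ satisfies (3) for large $T$.

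Taylor's formula and (3) give the extrapolation bound
$$|g(u)|\le2\sup_{1\le t\le A_K}|g(u+zt)|+A|z|^s \tag{8}$$
for $\beta,\bar\beta\in\mathcal B^s$ and $z$ of either sign, whenever the points involved lie in $[0,1]$.

Put $\ell(u)=\min_{j\ge1}|\beta_j(u)|$ and $\bar\kappa=\sum_ja_j$. The next lemma is the main estimate. That $\rho$ does not depend on $s$ will matter for Theorem 4.9.

**Lemma A.2.** *Under Assumptions 4.1–4.3, there are $\rho=\rho(d,P,L)$ and $A_0$ with the following property. Let $\beta,\bar\beta\in\mathcal B^s$ and $0<\delta\le1$. Suppose that $\ell\ge\delta$ on $I=[u_1,u_2]$, and that*
$$\zeta:=h+\|g\|_I\le\min\{\delta,u_2-u_1\}/A_0.$$
*Then*
$$\|g\|_I\le A\exp\Big(\rho\int_I\frac{du}{\ell(u)}\Big)\mathcal E,\qquad\mathcal E=\Delta_h+h^{-\bar\kappa-1}\int_0^{u_1}|g|+\delta^{-\bar\kappa}(\zeta/\delta)^s.$$

*Proof.* Replacing $x_j$ by $1-x_j$ where necessary, assume all slopes of $\beta$ are positive on $I$. This preserves the assumptions and changes norms by at most a factor $C$. For large $A_0$ we have $\beta_j/2\le\bar\beta_j\le2\beta_j$ on $I$ for $j\ge1$.

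Choose $B\ge1$, depending on $(d,L,A_K)$, so that every $u\in I^\circ=[u_1+B\zeta,u_2-B\zeta]$ and every $x$ satisfy
$$[q_x(u)-A_Kh,\ q_x(u)]\subset q_x(I)\cap\bar q_x(I). \tag{9}$$
The constant $A_0$ is chosen last. Fix $m\in\mathcal M$, and write $x_\pm=x_{m\pm}$.

*Step 1: Integration by parts.* Let $\Lambda=\big(\prod_{j\notin S_m}\partial_j^{a_j}\big)P$, as a distribution on $\mathbb R^d$. Derivatives of $\nu_j$ of order below $a_j$ are bounded functions. By Leibniz's rule, $\Lambda$ is therefore a finite signed measure on $\mathcal X$, and its restriction to the face $\{x_-=0\}$ is a nonzero multiple of $p(x_+,0)\prod_{j\in S_m}\nu_j(dx_j)$. Define
$$W(v)=\prod_{j\notin S_m}\beta_j(v)^{-a_j},\qquad H(v)=\int_{I\cap[0,v]}W,\qquad\Psi_x=H\circ F_x,\qquad D_x=\bar\Psi_x-\Psi_x.$$
With $\phi(z)=\int_{-\infty}^{z/h}K$, we have
$$\mathcal D_mG_m^\beta(\theta)=\int_0^1\mathbb E\big[X_+\,\phi^{(\kappa_m)}(\theta^\top X_+-q_X(v))\big]\,dv.$$
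For $v\in I$, integration by parts in $x_-$ turns the integrand into $W(v)\int x_+\phi(\theta^\top x_+-q_x(v))\,\Lambda(dx)$. The levels in $I$ thus contribute
$$\int x_+\int K(t)\,\Psi_x(\theta^\top x_+-ht)\,dt\,\Lambda(dx). \tag{10}$$

Take $u\in I^\circ$, $\theta=\beta_+(u)$ and $y_x=\theta^\top x_+$. Then
$$y_x\le q_x(u)-\ell(u)|x_-|. \tag{11}$$
Since $\phi=0$ on $(-\infty,0]$, (9) and (11) show that the levels above $u_2$ contribute nothing for either process. The contributions of the levels below $u_1$ differ by at most $Ah^{-\kappa_m-1}\int_0^{u_1}|g|$. Hence
$$\Big|\int x_+\int K(t)\,D_x(y_x-ht)\,dt\,\Lambda(dx)\Big|\le A\mathcal E. \tag{12}$$

*Step 2: A weighted norm.* Set
$$\omega(v)=\exp\Big(\rho\int_{u_1}^v\frac1\ell\Big),\qquad N=\sup_I\frac{|g|}{\omega},\qquad\Omega=W\omega.$$
Since $|(\log W)'|\le C/\ell$, we have $(\log\Omega)'\ge\rho/(2\ell)$ for large $\rho$. Also $|\bar W-W|\le CW|g|/\ell$. So, for $v\in I$,
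$$|\bar H(v)-H(v)|\le CN\int_{u_1}^v\frac\Omega\ell\le\frac C\rho N\Omega(v). \tag{13}$$

The derivative of $\bar\Psi_x$ is $(\bar W/\bar q_x')\circ\bar F_x$ inside $\bar q_x(I)$ and zero outside. Moreover, $\bar W(v')\asymp W(v)$ for $v,v'\in I$ with $|v'-v|\le C\zeta$. Let $w_x(v)$ be the average of $\bar\Psi_x'$ between $q_x(v)$ and $\bar q_x(v)$, and set it to $W(v)$ if these points coincide. Then
$$D_x(q_x(v))=\bar H(v)-H(v)-w_x(v)\,x^\top g(v),\qquad0\le w_x(v)\le CW(v). \tag{14}$$
By (9), $w_x(v)\ge cW(v)$ for $v\in I^\circ$. By (13) and (14), $|D_x(q_x(v))|\le CN\Omega(v)$ on all of $I$.

*Step 3: Off the face.* Let $x_-\ne0$ and $y\le y_x$. We claim that
$$|D_x(y)|\le CN\Omega(u)\,e^{-c\rho|x_-|}. \tag{15}$$
If $y\ge q_x(u_1)$, take $v=F_x(y)$. Then $u-v\ge c\ell(u)|x_-|$ by (11).

If $y<q_x(u_1)$, take $v=u_1$. Here $0\le D_x(y)\le D_x(q_x(u_1))$, and $D_x(y)=0$ unless $y>\bar q_x(u_1)$. In the latter event,
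$$\ell(u)|x_-|\le q_x(u)-\bar q_x(u_1)\le C(u-u_1+\zeta)\le C(u-v).$$

So whenever $D_x(y)\ne0$, we have $|D_x(y)|\le CN\Omega(v)$ for some $v\in I$ with $u-v\ge c\ell(u)|x_-|$. Because $\ell$ is Lipschitz, $\ell\le C\ell(u)$ on $[u-c\ell(u)|x_-|,u]$. Thus $\int_v^u1/\ell\ge c|x_-|$, which proves (15).

The part of the integral in (12) with $x_-\ne0$ is therefore at most $CN\Omega(u)\chi(\rho)$, where
$$\chi(\rho)=\max_{m}\int_{x_-\ne0}e^{-c\rho|x_-|}\,d|\Lambda|\longrightarrow0\quad\text{as }\rho\to\infty.$$

*Step 4: On the face.* Here $y_x=q_x(u)$ and $x^\top g=x_+^\top g_+$. On the interval in (9), the chain rule bounds the $C^s$ norms of $\Psi_x$ and $\bar\Psi_x$ by $A\delta^{-\kappa_m-s}$. By (3), the inner integral in (12) differs from $D_x(q_x(u))$ by at most $A\delta^{-\kappa_m}(h/\delta)^s\le A\mathcal E$.

Since no $\nu_j$ is a point mass, the matrix $\int_{x_-=0}w_x(u)\,x_+x_+^\top\,d\Lambda$ is definite, with smallest singular value at least $cW(u)$. Combining (12)–(14) with Step 3 gives
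$$W(u)|g_+(u)|\le A\mathcal E+C\{\chi(\rho)+1/\rho\}N\Omega(u).$$
Divide by $\Omega(u)\ge c$ and sum over the at most $d$ agents in $\mathcal M$, which together see every coordinate. Because $\int|K|\le2$, the constant $C$ does not depend on $s$ or $R$. We may therefore choose $\rho=\rho(d,P,L)$ so that
$$\sup_{I^\circ}|g|/\omega\le A\mathcal E+N/8.$$

*Step 5: The ends of $I$.* For $u\in I\setminus I^\circ$, apply (8) with $z=\pm B\zeta$ pointing inward. For large $A_0$, the points $u+zt$ lie in $I^\circ$, and $\omega(u+zt)\le e^{\rho A_KB\zeta/\delta}\omega(u)\le2\omega(u)$. Thus
$$N\le4(A\mathcal E+N/8)+A\zeta^s.$$
This gives $N\le A\mathcal E$, which proves the lemma. □

*Proof of Lemma 4.6.* We prove a slightly stronger statement. Fix $u^*,\delta\in(0,1]$. If $\beta,\bar\beta\in\mathcal B^s$ and $\ell\ge\delta$ on $[0,u^*]$, then
$$\|g\|_{[0,u^*]}\le A(\Delta_h+h^s), \tag{16}$$
where $A$ also depends on $u^*$ and $\delta$. Lemma 4.6 is the case $u^*=1$, $\delta=1/L$.

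First suppose $\Delta=0$. Then $g(0)=0$ by (4), and $g'(0)=0$ by Lemma A.1 with $\alpha=k=1$. If $u_0=\inf\{u:g(u)\ne0\}<u^*$, it follows that $g(u_0)=g'(u_0)=0$. On $I=[0,u_0+t]$ we then have $0<\|g\|_I=o(t)$ as $t\downarrow0$. Lemma A.2 with $h\downarrow0$ gives $\|g\|_I\le A\|g\|_I^s$, which is impossible for small $t$. So $\Delta=0$ forces $g=0$ on $[0,u^*]$.

Now take a small constant $\zeta_0$. If $h$ and $\|g\|_{[0,u^*]}$ are both at most $\zeta_0$, Lemma A.2 gives
$$\|g\|_{[0,u^*]}\le A\big(\Delta_h+h^s+\|g\|_{[0,u^*]}^s\big).$$
The last term can be absorbed because $s>1$. If $h>\zeta_0$, then (16) is trivial.

Finally, the admissible pairs with $\|g\|_{[0,u^*]}\ge\zeta_0$ form a compact set in the uniform norm. On this set $\Delta$ is positive by the preceding argument, and continuous because $|F_x-\bar F_x|\le C\|g\|_\infty$. It is therefore bounded below there, and (16) follows from $\Delta\le\Delta_h$. □

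### A.3 Proof of Theorem 4.7

*Proof.* We may assume $r_n<1/L$, since the loss is bounded.

*The net.* A $C^s$ ball on $[0,1]$ has $r$-entropy of order $r^{-1/s}$ in the uniform norm (Kolmogorov & Tikhomirov, 1959). This gives the bit count. Choose $b^\star\in\mathcal N$ within $r_n$ of $\beta^\star$. The slopes of these two processes have the same signs. So (10), with $I=[0,1]$, represents $\mathcal D_mG_m$ for both at every $\theta$, and $|D_x|\le Cr_n$ everywhere. Hence $\Delta_h(b^\star,\beta^\star)\le Cr_n$.

*The sampling error.* We use two standard facts.

- If $\varphi$ has bounded variation, the functions $z\mapsto\varphi(\vartheta^\top z+\vartheta_0)$ form a class of VC type (Nolan & Pollard, 1987, Lemma 22). This persists after multiplication by a fixed bounded function.
- For a uniformly bounded class of VC type with $\sup_f\mathbb Ef^2\le v\le1$, Corollary 5.1 of Chernozhukov et al. (2014) gives
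$$\mathbb E\sup_f|(\mathbb P_n-\mathbb P)f|\le A\Big\{\sqrt{v\log(e/v)/n}+\log(e/v)/n\Big\}.$$

It follows that $\mathbb E\|\widehat G_m-G_m^{\beta^\star}\|_\infty\le An^{-1/2}$. This also controls $\mathcal D_m$ when $\kappa_m=0$.

When $1\le\kappa_m\le\kappa$, the statistic $\mathcal D_m\widehat G_m(\theta)$ is the sample mean of
$$h^{-\kappa_m}X_{m+}K^{(\kappa_m-1)}\big((\theta^\top X_{m+}-Y)/h\big).$$
The variable $\theta^\top X_{m+}-Y$ has density at most $L$. After removing the factor $h^{-\kappa_m}$ and rescaling by a constant, we may take $v=h$. Since $\log n/n=h^{2s+2\kappa-1}$,
$$\mathbb E\|\mathcal D_m(\widehat G_m-G_m^{\beta^\star})\|_\infty\le Ah^{-\kappa}\Big\{\sqrt{h\log n/n}+\log n/n\Big\}\le Ah^s.$$

*The unlabeled sample.* Let $\check G_m^b$ be the function that the algorithm uses in place of $G_m^b$. If it is computed from an empirical law $\widehat P$, then
$$(\check G_m^b-G_m^b)(\theta)=\int_0^1(\widehat P-P)\big[x_{m+}1\{\theta^\top x_{m+}-x^\top b(u)\ge0\}\big]\,du.$$
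If $\kappa_m\ge1$, some unobserved feature has a bounded conditional density given the other features, and its slope is at least $1/L$ in absolute value. Thus $\theta^\top X_{m+}-X^\top b(u)$ has a uniformly bounded density. The same two facts, applied uniformly over these affine functions, give $\mathbb E\max_{b\in\mathcal N}\|\check G_m^b-G_m^b\|_m\le Ar_n$.

*Aggregation.* Let
$$Z=\Delta_h(b^\star,\beta^\star)+\max_{m\in\mathcal M}\|\widehat G_m-G_m^{\beta^\star}\|_m+\max_{m\in\mathcal M,\,b\in\mathcal N}\|\check G_m^b-G_m^b\|_m,$$
so that $\mathbb EZ\le Ar_n$. Step 1 of the algorithm gives $\|\check G_m^{\tilde\beta_m}-\check G_m^{b^\star}\|_m\le2Z$. Step 2 then gives $\|\check G_m^{\widehat\beta}-\check G_m^{b^\star}\|_m\le4Z$. Therefore
$$\Delta_h(\widehat\beta,\beta^\star)\le6Z, \tag{17}$$
and Lemma 4.6 completes the proof. □

### A.4 Proof of Theorem 4.8

*Proof of (a).* Let $j$ attain the maximum in (2), so that $\kappa_m\ge\kappa$ for every agent that sees $j$. Put $b=1/(10d)$ and $J=(1/2,1/2+b/2)$. Set all slopes other than $\beta_j$ equal to $b$. Then
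$$Y=Y'+b\sum_{l\ne0,j}X_l,\qquad Y'=\beta_0(U)+\beta_j(U)X_j.$$

*Perturbations.* For a smooth $\xi$ supported in $J$, with small $C^s$ norm, define $(\beta_0,\beta_j)$ as follows.

- **Case (i).** Take $\beta_0(u)=u+\xi(u)$ and $\beta_j=b$.
- **Case (ii), $X_j\sim\mathrm{Bernoulli}(\pi)$.** Let $\beta_0$ be the inverse of $y+\xi(y)/(1-\pi)$, and let $\beta_0+\beta_j$ be the inverse of $y-b-\xi(y)/\pi$.
- **Case (ii), $X_j$ uniform.** Put $\psi(w)=w+\xi(w)$ and $u(w)=w+b^{-1}\int_w^{w+b}\xi$. The map $u$ is a diffeomorphism of $[0,1]$. Take $\beta_0(u(w))=\psi(w)$ and $\beta_j(u(w))=\psi(w+b)-\psi(w)=bu'(w)$.

By the chain rule, these processes belong to $\mathcal B^s_{\rm st}$ when $L,R$ are large enough and $\|\xi\|_{C^s}$ is small.

In case (ii), the law of $Y'$ does not depend on $\xi$. For Bernoulli $X_j$ the two perturbations cancel. For uniform $X_j$, the density of $Y'$ at $y$ is
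$$b^{-1}\,\mathrm{Leb}\big([0,1]\cap[\psi^{-1}(y)-b,\ \psi^{-1}(y)]\big).$$
This equals $1$ on $J$, and $\psi^{-1}(y)=y$ off $J$. Since $Y'$ is independent of the other features, agents that do not see $j$ have no information about $\xi$.

Let $f^\xi(\cdot\mid x_j)$ be the conditional density of $Y'$. In the uniform case it is the image of $u'(w)\,dw$ under
$$w\mapsto w+bx_j+(1-x_j)\xi(w)+x_j\xi(w+b),$$
and the intervals $J$ and $J-b$ are disjoint. In all three cases, the formulas show that $f^\xi-f^0$ has the following properties:

- It is additive over perturbations supported on disjoint intervals, and it commutes with translations of $\xi$ within $J$.
- It is bounded by $A\|\xi\|_{C^1}$ and supported in $[1/2-b,1/2+2b]$.
- If $\xi$ is supported on an interval of length $h$, it is supported on at most two such intervals.

*Hypotheses.* Fix a smooth function $\xi_0\ge0$ supported in $(0,1)$ with maximum $1$. Define signs $t_l$ by
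$$\sum_{0\le l<2^{\bar\kappa}}t_lz^l=\prod_{0\le k<\bar\kappa}(1-z^{2^k}).$$
Place $n_h\asymp1/h$ disjoint cells of length $2^{\bar\kappa}h$ in $J$, with left endpoints $z_i$, and put
$$\xi_i(w)=\epsilon h^s\sum_lt_l\,\xi_0\big((w-z_i)/h-l\big),\qquad1\le i\le n_h.$$
Hypothesis $0$ uses $\xi=\sum_{i\ge1}\xi_i$. Hypothesis $i$ reverses the sign of $\xi_i$ in this sum. All hypotheses have $\|\xi\|_{C^s}\le A\epsilon$.

Any two hypotheses have intercepts at uniform distance at least $\epsilon h^s/A$. In the uniform case this holds for small $h$, because their maps $\psi$ differ by $2\epsilon h^s$ while their maps $u$ differ by at most $A\epsilon h^{s+1}$.

*Divergences.* Let $\varphi=f^{\xi}-f^{-\xi}$ for the single bump $\xi=\epsilon h^s\xi_0((\cdot-z_i)/h)$. Then $\|\varphi\|_2\le A\epsilon h^{s-1/2}$. By the properties above, the conditional densities of $Y'$ under hypotheses $0$ and $i$ differ by exactly $\sum_lt_l\,\varphi(\cdot-lh)$.

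This is a product of $\bar\kappa$ difference operators applied to $\varphi$. A difference with step $2^kh$ is the derivative of convolution with $1_{[0,2^kh]}$. For each $m$, the difference of densities can therefore be written as $\Xi^{(\kappa_m)}$, with
$$\|\Xi\|_2\le A\epsilon h^{s+\kappa_m-1/2}.$$

Consider any agent in case (i), or an agent that sees $j$ in case (ii). Given $x_{m+}$, its two conditional densities of $Y$ differ by a translate of
$$\int\Xi^{(\kappa_m)}\Big(y-b\sum_{l\notin S_m}x_l\Big)P(dx_{m-}\mid x_{m+}).$$
Integration by parts, as in (10), bounds the $L^2$ norm of this function by $A\|\Xi\|_2$. The difference is supported in $[0.4,0.8]$, where both densities are at least $1/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the pooled data satisfy
$$\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le An\epsilon^2h^{2s+2\kappa-1}.$$

If $\kappa\ge1$, take $h=r_n^{1/s}$ and $\epsilon$ a small constant. The divergence is then at most $(\log n_h)/10$. Under this condition, Fano's inequality (Tsybakov, 2009, Theorem 2.5) bounds the minimax risk below by a constant times the separation, which is of order $r_n$.

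If $\kappa=0$, case (i) applies. Fix a small $h$ and take $\epsilon$ a small multiple of $n^{-1/2}$. Hypotheses $0$ and $1$ then have divergence at most $1/2$, and Le Cam's two-point bound gives the claim. □

*Proof of (b).* Suppose the risk is at most $A_1r_n$. Intercept perturbations give $\exp(r_n^{-1/s}/A)$ members of $\mathcal B^s_{\rm st}$ at mutual distance greater than $8A_1r_n$, where $A$ also depends on $A_1$. By Markov's inequality, the server identifies a uniformly chosen member with probability at least $3/4$. If it receives $k$ bits, its success probability is at most $2^k\exp(-r_n^{-1/s}/A)$. Hence $k=\Omega(r_n^{-1/s})$. □

### A.5 Proof of Theorem 4.9

We always have $\Delta\le C\|g\|_\infty$. The argument for (17), with $\|\cdot\|_\infty$ in place of $\|\cdot\|_m$, gives $\mathbb E\Delta(\widehat\beta,\beta^\star)\le An^{-1/2}$, with or without the unlabeled sample. It remains to bound $\|g\|_\infty$ in terms of $\Delta$.

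*Proof of (a).* We show that $\|g\|_\infty/\Delta$ is bounded over distinct pairs in $\mathcal B_{\rm sp}$. Otherwise $\Delta/\|g\|_\infty\to0$ along a sequence of pairs. By compactness and Theorem 4.5, along a subsequence both processes converge to the same $\beta^\infty\in\mathcal B_{\rm sp}$, and $g/\|g\|_\infty$ converges to a nonzero spline $\gamma$.

For fixed $\rho>0$ and $\lambda\in\mathbb R$, the two values of $\mathbb Ee^{-\rho Y+\lambda X_j}$ differ by $O(\Delta)$. Indeed, $\Delta$ bounds the difference between the two distribution functions of the bounded variable $Y-\lambda X_j/\rho$. Divide by $\|g\|_\infty$, use (5), and pass to the limit:
$$\mathbb E\Big[e^{\lambda X_j}\int_0^1X^\top\gamma(u)\,e^{-\rho X^\top\beta^\infty(u)}\,du\Big]=0.$$
Since $\lambda$ is arbitrary, (6) holds with both processes equal to $\beta^\infty$ and $u_0=\inf\{u:\gamma(u)\ne0\}$. The spline $\gamma$ has a nonzero leading term at $u_0$. This contradicts Lemma A.1. □

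*Proof of (b).* Let $\beta\in\mathcal B^s_{\rm cr}$ and $\bar\beta\in\mathcal B^s$. Take a small $\delta>0$ with $\Delta\le\delta^s$, and use $h=\delta^2$ in the analysis. Then $\Delta_h\le A\delta^{s-2\bar\kappa}$.

Split $[0,1]$ into $C$ intervals such that, on each interval and for each $j\ge1$, either $|\beta_j|\ge1/(4L)$ throughout or $|\beta_j'|\ge1/(4L)$ throughout. It follows that $\{\ell<\delta\}$ is covered by at most $C$ intervals of length at most $C\delta$, and that
$$\int_{\ell\ge\delta}\frac{du}{\ell(u)}\le C\log(1/\delta). \tag{18}$$

Say that a level $v$ is *reached with loss $k$* if $\|g\|_{[0,v]}\le A\delta^{s-k}$. We have $\ell\ge1/(2L)$ on $[0,u^*]$, where $u^*=1/(2L^2)$. By (16), $u^*$ is reached with loss $2\bar\kappa$. Suppose that $v\ge u^*$ is reached with loss $k\ge0$, and that $s>k+C$. We can advance within $[0,1]$ in two ways.

1. *Across a short interval.* Applying (8) with $z=-C\delta$ shows that $v+C\delta$ is reached with the same loss.
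2. *Across an interval $[v,v']$ on which $\ell\ge\delta$.* By the first move, we may assume $v'>v+\delta$ and $\|g\|_{[v,v+\delta]}<\delta^2$. Let $u_2\le v'$ be maximal with $\|g\|_{[v,u_2]}\le\delta^2$. For small $\delta$, Lemma A.2 applies on $[v,u_2]$, because $\zeta\le2\delta^2$. Together with (18), it gives
$$\|g\|_{[v,u_2]}\le A\delta^{-C}\big\{\delta^{s-2\bar\kappa}+\delta^{s-k-2\bar\kappa-2}+\delta^{s-\bar\kappa}\big\}<\delta^2.$$
Hence $u_2=v'$, and $v'$ is reached with loss $k+C$.

After at most $C$ moves, level $1$ is reached with a loss $C_0$ that depends only on $(d,P,L)$. All the moves are valid if $s>C_0+2$ and $\delta$ is small. Put $2C_*=C_0+2$ and let $\delta\downarrow\Delta^{1/s}$. This yields
$$\|g\|_\infty\le A\Delta^{1-2C_*/s}$$
for small $\Delta$, and hence for all $\Delta$ after enlarging $A$. Jensen's inequality completes the proof. □
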